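\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib,hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}

\title{Adapting to the Best Scalarization in Multi-objective Learning:\\ A Minimax Optimal Stochastic Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point is Pareto stationary as soon as it is stationary for one convex combination of the objectives. Stochastic multi-gradient methods can nevertheless be slowed down by a single noisy objective. We give a method with batch size one that competes with stochastic gradient descent on the best combination, without being told which one it is. Suppose that some combination of $M$ nonconvex $L$-smooth objectives has optimality gap $D$ and gradient variance $\sigma^2$, and that $\nu$ bounds the noise of all the objectives. After $K$ unbiased samples, the mean squared norm of the multi-gradient is
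\[
\cO\Big(\sigma\sqrt{LD/K}+(LD+\nu^2\log M)/K\Big).
\]
We prove that all three terms are necessary. When $\sigma=0$ the rate is $K^{-1}$, whereas prespecified static weighting, the stochastic multi-gradient method, and MoCo with exact weights provably remain at $K^{-1/2}$ up to a logarithm. The analysis needs neither bounded gradients nor bounded function values, and it extends to biased gradients and nested objectives.
\end{abstract}

\section{Introduction}\label{sec:intro}

Training one model for several tasks or criteria leads to the stochastic multi-objective optimization (MOO) problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=\big(f_1(x),\dots,f_M(x)\big),\qquad f_m(x)=\E_\xi[f_m(x,\xi)],\quad M\ge2 .
\end{equation}
For nonconvex objectives the usual goal is a point at which the multi-gradient $d(x)$, the shortest convex combination of the gradients, is small \citep{desideri}. We call one stochastic gradient of each objective a \emph{sample}. If the $k$th sample is drawn at $x_k$, we measure performance by
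\[
\cE_K:=\frac1K\sum_{k=1}^K\E\|d(x_k)\|^2 .
\]

\citet{moco} showed that $\cE_K\to0$ is possible with a constant batch size. The main theorem for their method, MoCo, gives $\cE_K=\cO(M^{1/2}K^{-1/12})$. With bounded function values they obtain $\cO(MK^{-1/2})$. Later work reached the exponent $1/2$ under weaker assumptions \citep{modo,sdmgrad,zhang}, also for MoCo with exactly computed weights \citep{chen26}. \citet{chayti} removed the explicit dependence on $M$ from the leading term. The exponent $1/2$ cannot be improved in the worst case, because all objectives and their noise may coincide \citep{arjevani}.

That worst case hides a feature specific to MOO. For any weight vector $w$, stochastic gradient descent (SGD) on $f_w=\sum_m w_mf_m$ approaches Pareto stationarity at a rate that involves only the gap and the variance of $f_w$. These quantities can vary enormously with $w$. Some tasks are less noisy than others, independent noise averages out, and correlated noise can cancel. The best $w$ is unknown, however, and it depends on global properties that sampling at the initial point cannot reveal. We therefore ask:
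\begin{center}
\emph{Can dynamic weights, with one sample per iteration, match the rate of the best static weights,\\ and what is the price of not knowing them?}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{lccl}
\toprule
Method & Batch size & Bounded gradients/values & Bound on $\cE_K$\\
\midrule
MoCo \citep[Thm.~1]{moco} & $\cO(1)$ & gradients & $M^{1/2}K^{-1/12}$\\
MoCo \citep[Thm.~3]{moco} & $\cO(1)$ & both & $MK^{-1/2}$\\
SMG \citep[Thm.~1]{chen26} & $\Theta(\sqrt{MK})$ & neither & $\bar\sigma\sqrt{M/K}$ (leading term)\\
Exact MoCo \citep[Thm.~4]{chen26} & $\cO(1)$ & & $K^{-1/2}$ ($M$ fixed)\\
\midrule
ProxMoCo (Theorem~\ref{thm:main}) & $1$ & neither & $\sigma/\sqrt K+(1+\nu^2\log M)/K$\\
Lower bound (Theorem~\ref{thm:lower}) & any & & the same, capped at $1$\\
\bottomrule
\end{tabular}
\caption{Rates in the number $K$ of samples, with smoothness and gaps treated as constants. The third column lists what is assumed to be bounded. Here $\bar\sigma^2$ is the largest variance of an objective, $\sigma^2$ is the variance of an unknown combination, and one can always take $\nu^2\le M\bar\sigma^2$. The SMG row optimizes the batch size in the cited theorem. Results of \citet{moco} are numbered as in their arXiv preprint.}
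\label{tab:rates}
\end{table}

\textbf{Our contributions.} The answer is yes, and the price is an additive term of order $\nu^2\log M/K$; see Table~\ref{tab:rates}.
\begin{enumerate}
\item[\bf C1)] \textbf{(The rate of the best scalarization).} We introduce ProxMoCo, which updates the weights and a single tracking vector jointly from the same sample. Its leading term involves only the gap and the variance of the best combination (Theorem~\ref{thm:main}). A variant needs no combination other than that one to be smooth (Theorem~\ref{thm:delayed}).
\item[\bf C2)] \textbf{(Matching lower bounds).} We determine the minimax rate in $K,M,L,D,\sigma$ and $\nu$ up to a universal constant (Theorem~\ref{thm:lower}). We also show that a sharper analysis of the stochastic multi-gradient method (SMG) or of exact MoCo, at their usual step sizes, cannot give this rate (Proposition~\ref{prop:slow}).
\item[\bf C3)] \textbf{(Biased and nested problems).} Theorem~\ref{thm:main} allows biased gradients. For nested objectives it gives the rate $K^{-1/2}$ with one lower-level step per iteration. In that setting \citet{moco} obtain $K^{-1/12}$, or $K^{-2/5}$ with bounded function values.
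\end{enumerate}

\textbf{Organization.} Section~\ref{sec:background} sets up the problem and shows where existing methods lose. Section~\ref{sec:method} contains the method and the main results. Related work, examples and conclusions follow in Sections~\ref{sec:related}--\ref{sec:conclusions}. All proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Pareto stationarity and the multi-gradient}

Each $f_m$ is continuously differentiable, and $\nabla F(x)\in\R^{d\times M}$ has columns $\nabla f_m(x)$. Let $\Delta^M$ be the probability simplex, with vertices $e_1,\dots,e_M$. The multi-gradient is
\[
d(x)=\nabla F(x)\lambda^*(x),\qquad \lambda^*(x)\in\arg\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|^2 ,
\]
and $x$ is Pareto stationary if $d(x)=0$. Since $d(x)$ is the projection of the origin onto a convex set,
\begin{equation}\label{eq:proj}
\langle\nabla F(x)\lambda,d(x)\rangle\ge\|d(x)\|^2\qquad\text{for all }\lambda\in\Delta^M .
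\end{equation}
The multiple gradient descent algorithm (MGDA) moves along $-d(x)$. We write $\KL(\lambda\|\lambda')=\sum_m\lambda_m\log(\lambda_m/\lambda'_m)$, with natural logarithms.

\subsection{Stochastic multi-gradient methods}

Let $\mathcal F_k$ be the history before the $k$th sample $H_k\in\R^{d\times M}$ is drawn, and let $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The initial point $x_1$ is deterministic. We decompose
\[
H_k=\nabla F(x_k)+B_k+\Xi_k ,
\]
where the bias $B_k$ is $\mathcal F_k$-measurable and $\E_k\Xi_k=0$. The size of the bias is recorded by
\[
b_k=\max_m\|B_ke_m\|,\qquad \delta^2=\frac1K\sum_{k=1}^K\E b_k^2 .
\]

SMG \citep{smg} averages a batch of samples and steps along the negative of the shortest convex combination of the columns. MoCo replaces the batch by a moving average, essentially $Y_k=(1-\beta)Y_{k-1}+\beta H_k$, and updates the weights by one projected gradient step. By \emph{exact MoCo} we mean the variant with $x_{k+1}=x_k-\alpha Y_k\lambda_k$ and $\lambda_k\in\arg\min_{\lambda\in\Delta^M}\|Y_k\lambda\|$ \citep{chen26}, started from $Y_0=0$ or from $Y_1=H_1$.

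\subsection{The effect of one noisy objective}

A shortest convex combination vanishes whenever one column does. One unreliable column can therefore stop the iterate even if another column is exact.

\begin{Proposition}\label{prop:slow}
Let $K\ge2$ and $A\ge1$. Consider problems with $M=2$ in which $f_1=f_2$ has a $1$-Lipschitz gradient and $f_1(x_1)-\inf f_1\le1$. One column of $H_k$ is exact, and the other is unbiased with variance at most $1$. The worst case of $\cE_K$ over these problems is at least
\begin{enumerate}
\item[(i)] $cK^{-1/2}$ for any method that observes only $H_kw$, with $w\in\Delta^M$ fixed in advance;
\item[(ii)] $c_AK^{-1/2}$ for SMG with arbitrary batch sizes and step sizes at most $A$;
\item[(iii)] $c_A(K\log K)^{-1/2}$ for exact MoCo with constant parameters $\beta\in(0,1]$ and $\alpha\le A\beta$.
\end{enumerate}
Here $c>0$ is universal and $c_A>0$ depends only on $A$.
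\end{Proposition}

On the same problems, the method of the next section achieves $\cE_K=\cO(K^{-1})$.

\section{Stochastic Multi-objective Descent With Proximal Weights}\label{sec:method}

We describe the algorithm and its nested version first, and then give the upper and lower bounds.

\subsection{The basic algorithm}

We keep the moving average of MoCo but apply it only to the combined gradient. Given $H_k$, we set
\begin{align}
\lambda_k&=\arg\min_{\lambda\in\Delta^M}\ \frac1{2\beta}\big\|(1-\beta)v_{k-1}+\beta H_k\lambda\big\|^2+\frac1\gamma\KL(\lambda\|\lambda_{k-1}),\label{eq:lambda}\\
v_k&=(1-\beta)v_{k-1}+\beta H_k\lambda_k,\label{eq:v}\\
x_{k+1}&=x_k-\alpha v_k.\label{eq:x}
\end{align}
Problem \eqref{eq:lambda} is strongly convex, has $M$ variables, and depends on the sample only through $H_k^\top H_k$ and $H_k^\top v_{k-1}$. As in SMG and exact MoCo, the weight subproblem is solved exactly.

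\begin{algorithm}[t]
\caption{ProxMoCo}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} $x_1$ and parameters $\alpha,\beta,\gamma$. Set $v_0=0$ and $\lambda_0=(1/M,\dots,1/M)$.
\For{$k=1,\dots,K$}
\State Draw one sample $H_k$ at $x_k$
\State Compute $\lambda_k$, $v_k$ and $x_{k+1}$ by \eqref{eq:lambda}--\eqref{eq:x}
\EndFor
\State \textbf{Output} a uniformly random element of $x_1,\dots,x_K$
\end{algorithmic}
\end{algorithm}

\begin{Remark}[Why the sample is reused]
For unbiased gradients and a fixed $\lambda$, the conditional mean of the quadratic term in \eqref{eq:lambda} is its noise-free value plus $\frac\beta2\E_k\|\Xi_k\lambda\|^2$. Double sampling removes terms of this kind. We keep this one because it penalizes noisy combinations, at the scale at which noise slows SGD. The harmful effect of reusing the sample is that $\lambda_k$ can fit $\Xi_k$, and the proximal term limits that effect.
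\end{Remark}

\subsection{Extension to nested objectives}\label{sec:nested}

In the nested problem of \citet{moco}, $f_m(x)=f_m(x,z_m^*(x))$ with $z_m^*(x)=\arg\min_z l_m(x,z)$. At iteration $k$ we take one lower-level step,
\begin{equation}\label{eq:z}
z_{k,m}=z_{k-1,m}-\eta\nabla_zl_m(x_k,z_{k-1,m},\varphi_k),
\end{equation}
and include $z_{k,m}$ in $\mathcal F_k$. The $m$th column of $H_k$ is a hypergradient estimate at $(x_k,z_{k,m})$. We use the following conditions, for every $m$.
\begin{enumerate}
\item[(a)] $l_m(x,\cdot)$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient, and $z_m^*$ is $L_z$-Lipschitz.
\item[(b)] The stochastic gradient in \eqref{eq:z} is conditionally unbiased, with variance at most $\tau^2$.
\item[(c)] $\|B_ke_m\|\le C_z\|z_{k,m}-z_m^*(x_k)\|+\delta_H$.
\end{enumerate}
These conditions hold in the setting of \citet[Appendix A]{moco}. There $\delta_H$ comes from approximating an inverse Hessian, and it decays geometrically in the number of Hessian samples \citep{gw}.

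\begin{Lemma}\label{lem:nested}
Assume (a)--(c) and $0<\eta\le1/\ell$, and let $a_0=\max_m\|z_{0,m}-z_m^*(x_1)\|^2$. Then
\[
\delta^2\le2\delta_H^2+2MC_z^2\Big(\frac{a_0}{\eta\mu K}+\frac{\eta\tau^2}{\mu}+\frac{L_z^2\alpha^2}{\eta^2\mu^2}\cdot\frac1K\sum_{k=1}^K\E\|v_k\|^2\Big).
\]
\end{Lemma}

\subsection{A convergence result for every benchmark}

\begin{Assumption}\label{as:smooth}
Each $\nabla f_m$ is $L$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{as:noise}
There is $\nu>0$ such that $\E_k\|\Xi_k^\top u\|_\infty^2\le\nu^2\|u\|^2$ for every $k$ and every $\mathcal F_k$-measurable $u\in\R^d$.
\end{Assumption}

Assumption~\ref{as:noise} follows from
\begin{equation}\label{eq:strong}
\E_k\max_m\|\Xi_ke_m\|^2\le\nu^2 .
\end{equation}
In particular, if objective $m$ has variance at most $\sigma_m^2$, we can take $\nu^2=\sum_m\sigma_m^2$. The last assumption describes the weights with which the algorithm competes.

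\begin{Assumption}[Benchmark]\label{as:bench}
There are a nonempty compact set $W\subseteq\Delta^M$ and constants $D>0$, $\sigma\ge0$ with
\[
\sup_x\min_{w\in W}\big(f_w(x_1)-f_w(x)\big)\le D,\qquad \E_k\max_{w\in W}\|\Xi_kw\|^2\le\sigma^2\quad\text{for all }k .
\]
\end{Assumption}

The main case is $W=\{w\}$, where $D$ and $\sigma^2$ are the gap and the variance of one scalarization. The algorithm is not given $W$. Put $\Lambda=\KL(w\|\lambda_0)\le\log M$ if $W=\{w\}$, and $\Lambda=5\log M$ otherwise. Define
\begin{equation}\label{eq:R}
R=\frac{D}{\alpha K}+\beta\sigma^2+\frac{\nu^2\Lambda}{K}+3\delta^2 .
\end{equation}
The first step of the analysis shows that the benchmark controls both the tracking vector and the total movement of the weights.

\begin{Lemma}\label{lem:energy}
Under Assumptions~\ref{as:smooth}--\ref{as:bench}, run Algorithm~\ref{alg:main} with $0<\beta\le\frac12$, $0<\alpha\le\beta/L$ and $\gamma=\nu^{-2}$. Then
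\[
\frac1K\sum_{k=1}^K\E\big[\|v_k\|^2+\nu^2\|\lambda_k-\lambda_{k-1}\|_1^2\big]\le2R .
\]
\end{Lemma}

The second step shows that the multi-gradient must be small when these two quantities are small. Neither step requires an accurate estimate of any individual gradient.

\begin{Theorem}\label{thm:main}
Under the conditions of Lemma~\ref{lem:energy}, for every $K\ge1$,
\begin{equation}\label{eq:main}
\cE_K\le45R\qquad\text{and}\qquad\frac1K\sum_{k=1}^K\E\|v_k-d(x_k)\|^2\le45R .
\end{equation}
In particular, for unbiased gradients, $\beta=\min\{\frac12,\sqrt{LD/(\sigma^2K)}\}$ and $\alpha=\beta/L$ give
\begin{equation}\label{eq:rate}
\cE_K\le90\,\sigma\sqrt{\frac{LD}{K}}+\frac{90LD+45\nu^2\Lambda}{K},
\end{equation}
where $\beta=\frac12$ if $\sigma=0$.
\end{Theorem}

For given parameters, \eqref{eq:main} holds for all benchmarks at once. For example, with unbiased gradients, $\beta=1/(2\sqrt K)$ and $\alpha=\beta/L$ give the leading term $\cO\big(\inf_W(LD+\sigma^2)/\sqrt K\big)$ without any knowledge of $W$, $D$ or $\sigma$.

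\begin{Remark}[Comparison with MoCo]
The proof of Theorem~1 of \citet{moco} uses smoothness, bounded variances and a lower bound on one objective $f_m$. These imply our assumptions with $W=\{e_m\}$. It also uses bounded gradients, which we do not need. Their first bias condition gives $\delta^2=\cO(M\alpha^2/\beta^2)$. With $\alpha=\Theta(K^{-3/5})$ and $\beta=\Theta(K^{-2/5})$, both bounds in \eqref{eq:main} then have order $K^{-2/5}$, in place of their $K^{-1/12}$ and $K^{-1/6}$. Their second bias condition gives $\delta^2=\cO(M\beta)$. With $\alpha,\beta=\Theta((MK)^{-1/2})$, our leading term is then $\sqrt{M/K}$ in place of $M/\sqrt K$, without bounded function values.
\end{Remark}

In the nested setting, the last term of Lemma~\ref{lem:nested} can be absorbed by Lemma~\ref{lem:energy}.

\begin{Corollary}\label{cor:nested}
Assume (a)--(c), Assumptions~\ref{as:smooth}--\ref{as:bench} and $\delta_H^2=\cO(K^{-1/2})$. Take $\eta\le1/\ell$ and $\beta\le\frac12$ of order $K^{-1/2}$, $\gamma=\nu^{-2}$, and $\alpha=\min\{\beta/L,\ \eta\mu/(5\sqrt M C_zL_z)\}$. Then
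\[
\cE_K=\cO\big(MK^{-1/2}+\nu^2K^{-1}\log M\big).
\]
\end{Corollary}

\subsection{Convergence with weaker assumptions}

SGD on $f_w$ needs only $f_w$ to be smooth. We can match this as well by delaying the model update. Let $n=\lceil1/\beta\rceil-1$ and split the iterations into consecutive blocks of length $2n$. \emph{Delayed ProxMoCo} applies \eqref{eq:lambda}--\eqref{eq:v} after every sample but keeps $x$ fixed within a block. At the end of a block $I$ it sets $x\leftarrow x-\alpha\sum_{k\in I}v_k$. For the model, this amounts to using a mini-batch.

\begin{Theorem}\label{thm:delayed}
Suppose Assumptions~\ref{as:noise} and~\ref{as:bench} hold, and $\nabla f_w$ is $L$-Lipschitz for $w\in W$. With $0<\beta\le\frac12$, $0<\alpha\le\beta/(4L)$ and $\gamma=\nu^{-2}$, delayed ProxMoCo satisfies $\cE_K\le45R$. For unbiased gradients, $\beta$ as in Theorem~\ref{thm:main} and $\alpha=\beta/(4L)$, the bound \eqref{eq:rate} holds up to a factor of $4$.
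\end{Theorem}

All three constants in the leading term now belong to the benchmark. Next, we return to Algorithm~\ref{alg:main} and remove the need to know $D$ and $\sigma$, by a selection step in the style of \citet{gl}. Fix an integer $T\ge2$ and let $J=\lceil\log_2T\rceil$. For $j=1,\dots,J$, run $T$ iterations with $\beta=2^{-j}$, $\alpha=\beta/L$ and $\gamma=\nu^{-2}$. Let $\bar H_j$ be the mean of $T$ fresh independent samples at the output $\hat x_j$. Return the point $\hat x=\hat x_j$ for which $\min_{\lambda\in\Delta^M}\|\bar H_j\lambda\|$ is smallest.

\begin{Corollary}\label{cor:free}
Suppose the gradients are unbiased, and Assumption~\ref{as:smooth} and \eqref{eq:strong} hold. The procedure above uses $2TJ$ samples. For every $(W,D,\sigma)$ satisfying Assumption~\ref{as:bench},
\[
\E\|d(\hat x)\|^2=\cO\Big(\sigma\sqrt{\frac{LD}{T}}+\frac{LD+J\nu^2\log M}{T}\Big),
\]
with a universal constant.
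\end{Corollary}

\subsection{A matching lower bound}

\begin{Theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $M\ge2$, $K\ge\log M$, $L,D,\nu>0$ and $0\le\sigma\le\nu$. Consider any randomized method that draws $K$ fresh samples at adaptively chosen points and returns any point $\hat x$. There is a problem, in some dimension, with unbiased gradients, that satisfies Assumption~\ref{as:smooth}, \eqref{eq:strong}, and Assumption~\ref{as:bench} with a singleton $W$, and on which
\begin{equation}\label{eq:lower}
\E\|d(\hat x)\|^2\ge c\min\Big\{LD,\ \sigma\sqrt{\frac{LD}K}+\frac{LD+\nu^2\log M}{K}\Big\}.
\end{equation}
\end{Theorem}

The terms without $\nu$ come from known single-objective lower bounds. The term $\nu^2\log M/K$ is the cost of not knowing the benchmark, and it is present even when $\sigma=0$.

By \eqref{eq:proj}, the step $-d(x_1)/L$ lowers every $f_w$ by at least $\|d(x_1)\|^2/(2L)$. Hence $\|d(x_1)\|^2\le2LD$, so returning $x_1$ attains the first entry of the minimum. Together with \eqref{eq:rate}, this shows that \eqref{eq:lower} is the minimax rate.

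\section{Related work}\label{sec:related}

\textbf{Stochastic multi-gradient methods.} The bias of the sampled multi-gradient has been controlled by growing batches \citep{smg,chen26}, by tracking \citep{moco}, and by double sampling \citep{modo,sdmgrad,zhang}. The double-sampling analyses compare the dynamic weights with a fixed weight vector, and we borrow that device. In their bounds, the noise or the gradient bounds of the other objectives remain in the leading term. Variance reduction gives the exponent $2/3$ \citep{mocoplus,chen26,clipvr}, but it requires mean-square smoothness and evaluations of one sample at two points. We assume neither.

\textbf{Entropic weights.} The closest design is that of \citet{chayti}, who combine entropic weight updates with one persistent buffer, for general norms. Their leading term, of order $K^{-1/4}$ for the unsquared measure, has no explicit factor of $M$. Their lower-order terms are linear in $M$ under bounded variance and logarithmic under a stronger tail condition. We do not claim the single buffer, the entropic geometry or the absence of $M$ from the leading term as new. To our knowledge, the new points are a leading term governed by the best unknown combination and the exact cost of attaining it. FAMO \citep{famo} is an earlier method that adjusts softmax weights according to the progress of each task.

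\textbf{Noise-aware and static weighting.} \citet{fan} choose weights from gradient-to-noise ratios, and \citet{yang} gives noisier objectives larger batches. These methods compensate for noisy objectives, whereas we bound how much such objectives must delay stationarity. \citet{kurin} and \citet{modo} question the advantage of dynamic over static weights. Proposition~\ref{prop:slow}(i) and Theorem~\ref{thm:main} establish one such advantage in optimization error.

\textbf{Online learning tools.} Update \eqref{eq:lambda} is an implicit online step \citep{kulis}, and we analyze it with the three-point identity of \citet{ct}. Playing multiplicative weights against a direction learner appears in \citet{chw}, and momentum is treated as online learning by \citet{cmo}. The auxiliary weights in Appendix~\ref{app:energy} follow \citet{njls}. Absorbing the lower-level drift is familiar from single-timescale bilevel methods \citep{stable}. Our hard instances use rare-event noise, as do those of \citet{arjevani}.

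\section{Examples}\label{sec:examples}

We report no experiments. Three examples with unbiased gradients illustrate the bounds. In the first two, every objective has gap at most $D$, and hence so does every $f_w$.

\textbf{Independent noise.} Suppose the tasks have independent noise with variances $\sigma_m^2>0$. The benchmark $w_m\propto\sigma_m^{-2}$ gives $\sigma^2=(\sum_m\sigma_m^{-2})^{-1}$. If all the variances equal $\bar\sigma^2$, then $\Lambda=0$ and \eqref{eq:rate} becomes $\cO(\bar\sigma\sqrt{LD/(MK)}+LD/K)$. The leading term is $M$ times smaller than that of the SMG bound in Table~\ref{tab:rates}.

\textbf{Cancelling noise.} Let $M=2$ and $\Xi_ke_2=-a\,\Xi_ke_1$ for an unknown $a>0$. Both objectives are noisy, but $w=(a,1)/(1+a)$ has $\sigma=0$. With $\beta=\frac12$ we obtain $\cE_K=\cO((LD+\nu^2)/K)$.

\textbf{No scalarization bounded below.} Let $f_{1,2}(s,y)=\pm2s-\sqrt{1+s^2}+g(y)$, where $g$ is smooth and bounded below, and let $x_1=(0,y_1)$. Every $f_w$ has infinite gap. Assumption~\ref{as:bench} still holds with $W=\Delta^2$ and $D=g(y_1)-\inf g$, because $\sqrt{1+s^2}-1\le2|s|$. For $W=\Delta^M$, the gap in Assumption~\ref{as:bench} is the merit function of \citet{tanabe}.

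\section{Conclusions}\label{sec:conclusions}

Dynamic weights can match the best static weights at an additive cost of order $\nu^2\log M/K$, and this cost is unavoidable. The guarantee concerns Pareto stationarity only. The method favors combinations with little noise, so a noisy objective may increase, and we do not control which stationary point is approached. The direction bound in \eqref{eq:main} is an average and does not imply common descent at each step. It remains open whether Theorem~\ref{thm:delayed} holds without the delay, and whether the factors of $J$ in Corollary~\ref{cor:free} can be removed.

\begin{thebibliography}{99}\small
\bibitem[Arjevani et al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.
\bibitem[Carmon et al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
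\bibitem[Chayti et al.(2026)]{chayti} E.~M.~Chayti, A.~Mirrokni, M.~Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773.
\bibitem[Chen and Teboulle(1993)]{ct} G.~Chen, M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.} 3, 1993.
\bibitem[Chen(2026)]{chen26} L.~Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174.
\bibitem[Chen et al.(2023)]{modo} L.~Chen, H.~Fernando, Y.~Ying, T.~Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. arXiv:2305.20057.
\bibitem[Chen et al.(2021)]{stable} T.~Chen, Y.~Sun, Q.~Xiao, W.~Yin. A single-timescale method for stochastic bilevel optimization. arXiv:2102.04671.
\bibitem[Clarkson et al.(2012)]{chw} K.~Clarkson, E.~Hazan, D.~Woodruff. Sublinear optimization for machine learning. \emph{J. ACM} 59, 2012.
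\bibitem[Cutkosky et al.(2023)]{cmo} A.~Cutkosky, H.~Mehta, F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. arXiv:2302.03775.
\bibitem[D\'esid\'eri(2012)]{desideri} J.-A.~D\'esid\'eri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. \emph{C. R. Math.} 350, 2012.
\bibitem[Fan et al.(2023)]{fan} C.~Fan et al. MaxGNR: A dynamic weight strategy via maximizing gradient-to-noise ratio for multi-task learning. arXiv:2302.09352.
\bibitem[Fernando et al.(2022)]{moco} H.~Fernando, H.~Shen, M.~Liu, S.~Chaudhury, K.~Murugesan, T.~Chen. Mitigating gradient bias in multi-objective learning: A provably convergent stochastic approach. arXiv:2210.12624.
\bibitem[Fernando et al.(2024)]{mocoplus} H.~Fernando et al. Variance reduction can improve trade-off in multi-objective learning. \emph{ICASSP}, 2024.
\bibitem[Ghadimi and Lan(2013)]{gl} S.~Ghadimi, G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23, 2013.
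\bibitem[Ghadimi and Wang(2018)]{gw} S.~Ghadimi, M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246.
\bibitem[Kulis and Bartlett(2010)]{kulis} B.~Kulis, P.~Bartlett. Implicit online learning. \emph{ICML}, 2010.
\bibitem[Kurin et al.(2022)]{kurin} V.~Kurin et al. In defense of the unitary scalarization for deep multi-task learning. \emph{NeurIPS}, 2022.
\bibitem[Liu et al.(2023)]{famo} B.~Liu, Y.~Feng, P.~Stone, Q.~Liu. FAMO: Fast adaptive multitask optimization. \emph{NeurIPS}, 2023.
\bibitem[Liu and Vicente(2021)]{smg} S.~Liu, L.~N.~Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. \emph{Ann. Oper. Res.}, 2021.
\bibitem[Nemirovski et al.(2009)]{njls} A.~Nemirovski, A.~Juditsky, G.~Lan, A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 2009.
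\bibitem[Tanabe et al.(2024)]{tanabe} H.~Tanabe, E.~Fukuda, N.~Yamashita. New merit functions for multiobjective optimization and their properties. \emph{Optimization}, 2024.
\bibitem[Xiao et al.(2023)]{sdmgrad} P.~Xiao, H.~Ban, K.~Ji. Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. arXiv:2305.18409.
\bibitem[Yang(2026)]{yang} L.~Yang. A per-objective adaptive sampling algorithm for finite-sum multiobjective optimization. arXiv:2612.38561.
\bibitem[Zhang et al.(2024)]{zhang} Q.~Zhang, P.~Xiao, S.~Zou, K.~Ji. MGDA converges under generalized smoothness, provably. arXiv:2405.19440.
\bibitem[Zhuo et al.(2026)]{clipvr} F.~Zhuo, Y.~Yang, Y.~Zhou. ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

We treat Algorithm~\ref{alg:main} and its delayed version together, using smoothness of $f_w$ only for $w\in W$. We may assume $\delta<\infty$. Put
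\[
q=\frac{1-\beta}{\beta},\qquad n=\lceil q\rceil=\lceil1/\beta\rceil-1,\qquad s_k=\|\lambda_k-\lambda_{k-1}\|_1 .
\]
Then $1\le q\le n<1/\beta$ and $1/(2q)\le\beta$. Let $r$ be the block length, so $r=1$ for Algorithm~\ref{alg:main} and $r=2n$ for the delayed version. In both cases $L\alpha r\le\frac12$. Update \eqref{eq:v} can be written as
\begin{equation}\label{eq:g}
H_k\lambda_k=v_k+q(v_k-v_{k-1}).
\end{equation}

For the analysis only, we continue the algorithm after iteration $K$ with $H_k=\nabla F(x_k)$. Thus $B_k=\Xi_k=0$ for $k>K$, and the first $K$ iterations are unchanged. Fix a multiple $N\ge K+n$ of $r$, and let
\[
V=\sum_{k=1}^N\E\|v_k\|^2,\qquad S=\sum_{k=1}^N\E s_k^2 .
\]
We prove the following inequality, which implies Lemma~\ref{lem:energy}:
\begin{equation}\label{eq:energy}
V+\nu^2S+K\delta^2\le2KR .
\end{equation}

\begin{proof}
\textbf{A pathwise inequality.} By induction, every $\lambda_k$ has positive entries, because the derivative of $t\log t$ tends to $-\infty$ at $0$. The optimality condition for \eqref{eq:lambda} then says that $H_k^\top v_k+\nu^2\log(\lambda_k/\lambda_{k-1})$ is a multiple of the all-ones vector. Taking the inner product with $\lambda_k-w$, for any $w\in\Delta^M$, gives
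\[
\langle H_k(\lambda_k-w),v_k\rangle=\nu^2\big[\KL(w\|\lambda_{k-1})-\KL(w\|\lambda_k)-\KL(\lambda_k\|\lambda_{k-1})\big].
\]
By \eqref{eq:g},
\[
\langle H_k\lambda_k,v_k\rangle=\|v_k\|^2+\frac q2\big(\|v_k\|^2-\|v_{k-1}\|^2+\|v_k-v_{k-1}\|^2\big).
\]
We sum these identities, using $v_0=0$ and Pinsker's inequality $\KL(\lambda_k\|\lambda_{k-1})\ge s_k^2/2$. For every $t\ge1$ and every $w\in\Delta^M$,
\begin{equation}\label{eq:path}
\sum_{k=1}^t\Big(\|v_k\|^2+\frac q2\|v_k-v_{k-1}\|^2+\frac{\nu^2}2s_k^2\Big)\le\sum_{k=1}^t\langle H_kw,v_k\rangle+\nu^2\KL(w\|\lambda_0).
\end{equation}

\textbf{Integrability.} Fix $w\in W$. By \eqref{eq:path} and Young's inequality,
\[
\sum_{k\le t}\|v_k\|^2\le\sum_{k\le t}\|H_kw\|^2+2\nu^2\log M .
\]
Suppose $v_1,\dots,v_{t-1}$ are square integrable. Then so are $x_k$, $\nabla f_w(x_k)$ and $H_kw$ for $k\le t$, and hence so is $v_t$. Thus $V<\infty$.

\textbf{Bounding the right side of \eqref{eq:path}.} For each outcome, choose $w\in W$ with $f_w(x_1)-f_w(x_{N+1})\le D$, and write
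\[
\langle H_kw,v_k\rangle=\langle\nabla f_w(x_k),v_k\rangle+\langle B_kw,v_k\rangle+\langle\Xi_kw,v_k-v_{k-1}\rangle+\langle\Xi_kw,v_{k-1}\rangle .
\]
Apply the descent lemma for $f_w$ to each block $I$. Since $\|\sum_{k\in I}v_k\|^2\le r\sum_{k\in I}\|v_k\|^2$ and $L\alpha r\le\frac12$, summing over the blocks gives
\[
\sum_{k=1}^N\langle\nabla f_w(x_k),v_k\rangle\le\frac D\alpha+\frac14\sum_{k=1}^N\|v_k\|^2 .
\]
Young's inequality bounds the next two terms:
\begin{align*}
\langle B_kw,v_k\rangle&\le2b_k^2+\tfrac18\|v_k\|^2,\\
\langle\Xi_kw,v_k-v_{k-1}\rangle&\le\beta\max_{w'\in W}\|\Xi_kw'\|^2+\tfrac q2\|v_k-v_{k-1}\|^2 .
\end{align*}
The last term cancels against the left side of \eqref{eq:path}. This is why only the variance of the benchmark appears. Let $Z_k=\Xi_k^\top v_{k-1}\in\R^M$. We bound the remaining terms by their maxima over $W$ and take expectations:
\begin{equation}\label{eq:mid}
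\frac58V+\frac{\nu^2}2S\le\frac D\alpha+K\beta\sigma^2+2K\delta^2+\nu^2\max_{w\in W}\KL(w\|\lambda_0)+\E\max_{w\in W}\sum_{k=1}^N\langle Z_k,w\rangle .
\end{equation}

\textbf{The martingale term.} We have $\E_kZ_k=0$, so the last term of \eqref{eq:mid} vanishes if $W$ is a singleton. In general, let $\theta=1/(4\nu^2)$ and define $\pi_k\in\Delta^M$ by $\pi_{k,m}\propto\exp(\theta\sum_{j<k}Z_{j,m})$. Telescoping and Hoeffding's lemma give
\[
\theta\max_m\sum_{k=1}^NZ_{k,m}-\log M\le\sum_{k=1}^N\log\sum_m\pi_{k,m}e^{\theta Z_{k,m}}\le\sum_{k=1}^N\Big(\theta\langle\pi_k,Z_k\rangle+\frac{\theta^2}2\|Z_k\|_\infty^2\Big).
\]
The vector $\pi_k$ is $\mathcal F_k$-measurable, so $\E\langle\pi_k,Z_k\rangle=0$. Assumption~\ref{as:noise} gives $\sum_k\E\|Z_k\|_\infty^2\le\nu^2V$. Hence the last term of \eqref{eq:mid} is at most $4\nu^2\log M+V/8$.

In both cases,
\[
\frac12(V+\nu^2S)\le\frac D\alpha+K\beta\sigma^2+\nu^2\Lambda+2K\delta^2=KR-K\delta^2 ,
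\]
which implies \eqref{eq:energy}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

For a random vector or scalar $X$, write $|X|_2=(\E\|X\|^2)^{1/2}$. Let $\omega_{k,j}=\max_m\|\nabla f_m(x_j)-\nabla f_m(x_k)\|$. The following lemma holds for both versions of the algorithm.

\begin{Lemma}\label{lem:window}
For every $k\le K$,
\[
|d(x_k)|_2\le|v_{k-1}|_2+|v_{k+n-1}|_2+\frac1n\sum_{j=k}^{k+n-1}\Big(|v_j|_2+\nu|s_j|_2+|b_j|_2+|\omega_{k,j}|_2\Big).
\]
\end{Lemma}

\begin{proof}
Let $u=d(x_k)/\|d(x_k)\|$, with $u=0$ if $d(x_k)=0$. This vector is $\mathcal F_k$-measurable. For $j\ge k$, inequality \eqref{eq:proj} gives
\[
\|d(x_k)\|\le\langle\nabla F(x_k)\lambda_j,u\rangle\le\langle H_j\lambda_j,u\rangle+\omega_{k,j}+b_j-\langle\Xi_j\lambda_{j-1},u\rangle+\|\Xi_j^\top u\|_\infty s_j .
\]
Both $u$ and $\lambda_{j-1}$ are $\mathcal F_j$-measurable. Thus $\E_k\langle\Xi_j\lambda_{j-1},u\rangle=0$. Cauchy--Schwarz and Assumption~\ref{as:noise} give $\E_k[\|\Xi_j^\top u\|_\infty s_j]\le\nu(\E_ks_j^2)^{1/2}$. By \eqref{eq:g},
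\[
\frac1n\sum_{j=k}^{k+n-1}H_j\lambda_j=\frac1n\sum_{j=k}^{k+n-1}v_j+\frac qn(v_{k+n-1}-v_{k-1}),\qquad\frac qn\le1 .
\]
Averaging over $j$ and applying $\E_k$ therefore yields
\[
\|d(x_k)\|\le\|v_{k-1}\|+\E_k\|v_{k+n-1}\|+\frac1n\sum_{j=k}^{k+n-1}\Big(\E_k\big[\|v_j\|+b_j+\omega_{k,j}\big]+\nu(\E_ks_j^2)^{1/2}\Big).
\]
The claim follows from Minkowski's inequality and the conditional Jensen inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take the Euclidean norm over $k=1,\dots,K$ in Lemma~\ref{lem:window}. For each shift $t\in\{-1,\dots,n-1\}$, the sequence $(|v_{k+t}|_2)_{k\le K}$ has norm at most $\sqrt V$. The terms in $v$ thus contribute at most $3\sqrt V$. Likewise, the terms in $s$ and $b$ contribute at most $\nu\sqrt S$ and $\sqrt K\delta$.

By Assumption~\ref{as:smooth}, $\omega_{k,k+t}\le L\alpha\sum_{i=0}^{t-1}\|v_{k+i}\|$. The terms in $\omega$ therefore contribute at most
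\[
\frac1n\sum_{t=0}^{n-1}L\alpha t\sqrt V=\frac{L\alpha(n-1)}2\sqrt V\le\frac12\sqrt V .
\]
It follows that
\[
\sqrt{K\cE_K}\le\tfrac72\sqrt V+\nu\sqrt S+\sqrt K\delta .
\]
By the triangle inequality, the same bound with $\frac92$ in place of $\frac72$ holds for $(\sum_{k\le K}\E\|v_k-d(x_k)\|^2)^{1/2}$. By Cauchy--Schwarz and \eqref{eq:energy}, the square of either bound is at most $(\frac{81}4+2)\cdot2KR\le45KR$. This proves \eqref{eq:main}.

For the stated parameters, $D/(\alpha K)\le2LD/K+\sigma\sqrt{LD/K}$ and $\beta\sigma^2\le\sigma\sqrt{LD/K}$. This gives \eqref{eq:rate}.
\end{proof}

\section{Proof of Theorem~\ref{thm:delayed}}

\begin{proof}
Let $\mathcal I$ be the set of indices $k\le K$ that lie in the first half of their block. For $k\in\mathcal I$, the window $k,\dots,k+n-1$ stays within that block, so the terms $\omega_{k,j}$ in Lemma~\ref{lem:window} vanish. In each block, including an incomplete last one, $x_k$ is constant and at least half of the indices $k\le K$ belong to $\mathcal I$. Taking norms over $k\in\mathcal I$ as before and using \eqref{eq:energy}, we get
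\[
K\cE_K\le2\sum_{k\in\mathcal I}|d(x_k)|_2^2\le2\big(3\sqrt V+\nu\sqrt S+\sqrt K\delta\big)^2\le22\,(V+\nu^2S+K\delta^2)\le44KR .
\]
Replacing $\alpha=\beta/L$ by $\beta/(4L)$ multiplies $R$ by at most $4$.
\end{proof}

\section{Proofs for nested MOO}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
Fix $m$. Set $x_0=x_1$, $t=\eta\mu\in(0,1]$ and $\rho_k=\E\|z_{k,m}-z_m^*(x_k)\|^2$. An exact gradient step of size $\eta\le1/\ell$ contracts the distance to $z_m^*(x_k)$ by the factor $1-t$. By (b),
\[
\rho_k\le(1-t)^2\,\E\|z_{k-1,m}-z_m^*(x_k)\|^2+\eta^2\tau^2 .
\]
Convexity of the squared norm gives $(1-t)^2\|y+y'\|^2\le(1-t)\|y\|^2+\|y'\|^2/t$. Since $\|z_m^*(x_k)-z_m^*(x_{k-1})\|\le L_z\alpha\|v_{k-1}\|$, we obtain
\begin{equation}\label{eq:rho}
\rho_k\le(1-t)\rho_{k-1}+\frac{L_z^2\alpha^2}{t}\E\|v_{k-1}\|^2+\eta^2\tau^2 .
\end{equation}
Unrolling this recursion and summing gives
\[
t\sum_{k=1}^K\rho_k\le a_0+K\eta^2\tau^2+\frac{L_z^2\alpha^2}t\sum_{k=1}^K\E\|v_k\|^2 .
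\]
The lemma follows because (c) implies $b_k^2\le2\delta_H^2+2C_z^2\sum_m\|z_{k,m}-z_m^*(x_k)\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nested}]
By \eqref{eq:rho} and (c), $b_k$ is square integrable whenever $v_1,\dots,v_{k-1}$ are. The integrability induction in Appendix~\ref{app:energy} therefore gives $\delta<\infty$, and so $R<\infty$. By Lemma~\ref{lem:energy}, the last term of Lemma~\ref{lem:nested} contributes to $3\delta^2$ at most
\[
\frac{6MC_z^2L_z^2\alpha^2}{\eta^2\mu^2}\cdot2R\le\frac{12}{25}R .
\]
Substituting into \eqref{eq:R} and rearranging,
\[
R\le2\Big[\frac D{\alpha K}+\beta\sigma^2+\frac{\nu^2\Lambda}K+6\delta_H^2+6MC_z^2\Big(\frac{a_0}{\eta\mu K}+\frac{\eta\tau^2}\mu\Big)\Big].
\]
Insert the parameters and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor:free}}

\begin{proof}
Let $E_j=\max_m\|(\bar H_j-\nabla F(\hat x_j))e_m\|$. We first show that $\E E_j^2\le24\nu^2\log M/T$.

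Take fixed vectors $y_i$ with $\sum_i\|y_i\|^2\le\Sigma$, independent random signs $\varepsilon_i$, and a standard Gaussian vector $g$. For $X=\sum_i\varepsilon_iy_i$ and $t=1/(4\Sigma)$,
\[
\E e^{t\|X\|^2}=\E e^{\sqrt{2t}\langle g,X\rangle}\le\E e^{t\sum_i\langle g,y_i\rangle^2}\le(1-2t\Sigma)^{-1/2}=\sqrt2 .
\]
By Jensen's inequality, the maximum of $M$ such squared norms has mean at most $4\Sigma\log(\sqrt2M)\le6\Sigma\log M$. Apply this conditionally on the $T$ validation noises, with $\Sigma=\sum_i\max_m\|\Xi_ie_m\|^2$. Symmetrization costs a factor of $4$, and \eqref{eq:strong} gives the claimed bound.

The norm of the shortest convex combination changes by at most $E_j$ when each column changes by at most $E_j$ (compare \citealp[Lemma 2]{chen26}). Hence $\|d(\hat x)\|\le\|d(\hat x_j)\|+2\max_iE_i$ for every $j$, and
\[
\E\|d(\hat x)\|^2\le2\,\E\|d(\hat x_j)\|^2+192J\nu^2\log M/T .
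\]
By \eqref{eq:strong}, we may assume $\sigma\le\nu$. Let $\beta^*=\min\{\frac12,\sqrt{LD/(\sigma^2T)}\}$. If $\beta^*\ge2^{-J}$, choose $j$ with $2^{-j}\in[\beta^*/2,\beta^*]$. Otherwise choose $j=J$, so that $2^{-j}>\beta^*$ and $2^{-j}\sigma^2\le\nu^2/T$. In both cases, \eqref{eq:main} for run $j$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following known result (\citealp[Theorem 3]{arjevani}; the noise-free term is due to \citealp{carmon}). There are universal $c_0,c_1>0$ such that the following holds for $0<\epsilon\le c_0\sqrt{LD}$. Suppose a randomized method makes fewer than $c_1(LD\epsilon^{-2}+LD\sigma^2\epsilon^{-4})$ queries, its output $\hat x$ included. Then there are a function $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le D$, and an unbiased gradient oracle with variance at most $\sigma^2$, for which $\E\|\nabla f(\hat x)\|>\epsilon$.

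Solving for $\epsilon$ with $K+1$ queries and applying Jensen's inequality gives an instance with
\begin{equation}\label{eq:single}
\E\|\nabla f(\hat x)\|^2\ge c_2\min\big\{LD,\ \sigma\sqrt{LD/K}+LD/K\big\}
\end{equation}
for a universal $c_2>0$. Below, $x_1=0$, and $\phi$ is the Huber function defined by $\phi(0)=0$ and $\phi'(s)=\max\{-\epsilon,\min\{Ls,\epsilon\}\}$.

\begin{proof}
Take $M$ copies of the instance in \eqref{eq:single}, with identical noise. Since $\sigma\le\nu$, this problem is admissible, and $d(x)=\nabla f(x)$. It therefore suffices to prove, with $\sigma=0$, the further lower bound
\begin{equation}\label{eq:goal}
\E\|d(\hat x)\|^2\ge\frac{\epsilon^2}{64},\qquad\text{where}\quad\epsilon^2=\min\Big\{2LD,\frac{p\nu^2}4\Big\},\quad p=\frac{\log M}{4K}\le\frac14 .
\end{equation}
The larger of \eqref{eq:single} and \eqref{eq:goal} then gives \eqref{eq:lower}.

\textbf{The objectives.} For $x=(s,t)\in\R^2$ and $a_m=(-1)^m$, let
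\[
g_0(x)=\epsilon t,\qquad g_m(x)=\phi(s-a_m\epsilon/L)\quad(1\le m\le M).
\]
Draw $m^\star$ uniformly from $\{1,\dots,M\}$. Set $f_{m^\star}=g_{m^\star}$, and $f_m=g_0$ for $m\ne m^\star$. All objectives are $L$-smooth, and $f_{m^\star}$ has gap $\epsilon^2/(2L)\le D$. If $a_{m^\star}s\le0$, the only gradients at $x$ are $(-a_{m^\star}\epsilon,0)$ and $(0,\epsilon)$, so $\|d(x)\|^2=\epsilon^2/2$.

\textbf{The oracle.} Let $\zeta_k\sim\mathrm{Bernoulli}(2p)$ and $C_{k,m}\sim\mathrm{Bernoulli}(\frac12)$ be independent. Put $\chi_{k,m}=\zeta_kC_{k,m}\mathbf 1\{m\ne m^\star\}$ and
\[
H_ke_m=\nabla g_m(x_k)+\frac{\chi_{k,m}}p\big(\nabla g_0(x_k)-\nabla g_m(x_k)\big).
\]
Column $m^\star$ is exact, so $W=\{e_{m^\star}\}$ has $\sigma=0$. Every other column is unbiased, but it imitates $\nabla g_m$ until the first time that $\chi_{k,m}=1$. Since $\|\nabla g_0-\nabla g_m\|^2\le2\epsilon^2$ and $1/p-1\ge1$,
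\[
\E_k\max_m\|\Xi_ke_m\|^2\le2\epsilon^2\big(2p(1/p-1)^2+1-2p\big)\le4\epsilon^2/p\le\nu^2 .
\]

\textbf{The posterior.} Let $\mathcal D$ consist of all $\zeta_k$ and $\chi_{k,m}$ with $k\le K$, together with the internal randomness of the method. The output $\hat x=(\hat s,\hat t)$ is a function of $\mathcal D$. Define
\[
Q=\sum_{k\le K}\zeta_k,\qquad U=\{m:\chi_{k,m}=0\text{ for all }k\le K\}.
\]
Given the $\zeta_k$, the likelihood of the observed $\chi$ under $m^\star=m$ is $2^{-Q(M-1)}\mathbf 1\{m\in U\}$. Hence $m^\star$ is uniform on $U$ given $\mathcal D$.

Let $\kappa$ be the fraction of indices in $U$ with $a_m=1$, and let $m'$ be a conditionally independent uniform element of $U$. At least one of the two signs $a$ satisfies $a\hat s\le0$. Therefore
\[
\Pr(a_{m^\star}\hat s\le0)\ge\E\min\{\kappa,1-\kappa\}\ge\E[\kappa(1-\kappa)]=\tfrac12\Pr(a_{m'}\ne a_{m^\star}).
\]
Given $m^\star$ and $|U|$, the set $U\setminus\{m^\star\}$ is a uniformly random subset, of size $|U|-1$, of the other $M-1$ indices. At least half of those indices have sign $-a_{m^\star}$. Thus
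\[
\Pr(a_{m'}\ne a_{m^\star})\ge\frac12\,\E\frac{|U|-1}{|U|}\ge\frac14\Pr(|U|\ge2).
\]

Finally, $\E Q=\frac12\log M$, so $Q\le\log M$ with probability at least $\frac12$. Given such a $Q$, each $m\ne m^\star$ lies in $U$ independently with probability $2^{-Q}\ge1/M$. So $|U|\ge2$ with conditional probability at least $1-(1-1/M)^{M-1}\ge\frac12$. Altogether, $\Pr(a_{m^\star}\hat s\le0)\ge\frac1{32}$. This proves \eqref{eq:goal} on average over $m^\star$, and hence for some value of $m^\star$.
\end{proof}

\section{Proof of Proposition~\ref{prop:slow}}

\begin{proof}
\textbf{Part (i).} By symmetry, assume $w_2\ge\frac12$. Take $f_1=f_2=f$ and an oracle $g$ from \eqref{eq:single} with $L=D=1$ and $\sigma=\frac12$. Let the two columns be $\nabla f$ and $\nabla f+(g-\nabla f)/w_2$. The second has variance at most $1$, and $H_kw=g$. The method is thus a single-objective method for $(f,g)$. Apply \eqref{eq:single} with a uniformly random iterate as the output.

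\textbf{Parts (ii) and (iii).} Let $L=1$ and $p=\epsilon^2\le\frac12$. On $\R$, take $f_1=f_2=f$ with $f(x)=\phi(x+1/\epsilon)$. Then $f(0)-\inf f\le1$ and $|f'|\le\epsilon$, and $f'(x)=\epsilon$ whenever $|x|\le1/(2\epsilon)$. Let
\[
H_k=\big(f'(x_k),\ C_kf'(x_k)/p\big),\qquad C_k\sim\mathrm{Bernoulli}(p)\ \text{independent}.
\]
The second column is unbiased, with variance at most $1$.

An SMG step is zero unless its batch contains an index with $C_k=1$, and it always has length at most $A\epsilon$. The total path length is therefore at most $A\epsilon\sum_kC_k$.

For exact MoCo, $|Y_ke_1|\le\epsilon$ and $|Y_ke_2|\le\frac\epsilon p\sum_{j\le k}C_je^{-\beta(k-j)}$. The $k$th step has length at most
\[
\alpha\min\{|Y_ke_1|,|Y_ke_2|\}\le\alpha\epsilon\sum_{j\le k}C_j\min\{1,p^{-1}e^{-\beta(k-j)}\}.
\]
Comparison with an integral gives $\sum_{i\ge0}\min\{1,p^{-1}e^{-\beta i}\}\le(2+\log(1/p))/\beta$.

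In both cases the path length is at most $A\Gamma\epsilon\sum_kC_k$, where $\Gamma=1$ for SMG and $\Gamma=2+\log(1/p)$ for exact MoCo. By Markov's inequality, it exceeds $1/(2\epsilon)$ with probability at most $2A\Gamma Kp^2$. If $4A\Gamma Kp^2\le1$, then with probability at least $\frac12$ every iterate has $\|d(x_k)\|^2=p$, and so $\cE_K\ge p/2$. For SMG, take $p=(4AK)^{-1/2}$. For exact MoCo, take $p=c'_A(K\log K)^{-1/2}$ with $c'_A>0$ small enough.
\end{proof}

\end{document}
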